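# Cost-Independent Coupling in Distributed Resource Allocation: A Cut Criterion for Uncertain Saddle-Point Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The uncertain saddle-point dynamics of Yue et al. contain a free coupling matrix, which is adapted online. This paper asks when one constant coupling serves all strictly convex costs on a strongly connected weight-balanced digraph. For one resource and a large multiple of a stable balanced coupling, we give a test with one explicit number per cut of the graph. If all these numbers are positive, the dynamics converge globally for every strictly convex problem that has a KKT point. Nonsmooth costs and local bounds are allowed, and the gain threshold does not depend on the costs. If one number is negative, every sufficiently large gain is destabilized by some quadratic costs. For balanced Laplacian couplings, large step sizes always pass the test, while small ones can fail: on a long directed $N$-cycle with unit weights and uniform gains, step sizes up to $N+2$ fail and those from $N+3$ on pass. For two or more resources, a Laplacian coupling can serve all costs only if its product with the graph Laplacian is symmetric.**

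***Index Terms*—Resource allocation, directed graphs, saddle-point dynamics, absolute stability**

## I. Introduction

In distributed resource allocation, a group of agents must meet a total demand at minimum total cost. Saddle-point dynamics do this by exchanging local prices, so that no agent has to transmit its allocation or its gradient.

The available guarantees depend on the graph. On undirected graphs, fixed gains work for strictly convex costs [2]. On weight-balanced digraphs, the related dynamics for distributed optimization can diverge, and the remedy in [3] is a gain that depends on the costs. The results known to us for price-exchanging dynamics on such digraphs assume strong convexity, see e.g. [4]–[6]. In [6], for instance, the required gain is inversely proportional to the convexity modulus. Cost-independent gains are obtained in [7], but for different dynamics in which the agents exchange gradients.

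Yue, Baldi, Cao, Li and De Schutter [1] observed that the coupling between the prices can be any matrix $\Upsilon$ with zero row sums without moving the optimal equilibrium. They gave two adaptive laws for $\Upsilon$, under convexity conditions that force all costs to be quadratic with one common Hessian (Remark 1). Relaxing these conditions and adding local bounds were left open.

Their viewpoint raises a question that comes before adaptation: *is there a single $\Upsilon$ that works for every cost?* The contributions of this paper are the following.

1) For one resource and high-gain balanced couplings, we give a criterion indexed by the cuts of the graph. It is necessary and sufficient, apart from the case of equality (Theorem 1). Sufficiency needs neither strong convexity nor smoothness, and it covers local bounds.
2) For balanced Laplacian couplings, the criterion holds once the step size is *large* enough (Corollary 1). On long directed cycles we locate the critical step size to within one unit (Example 1).
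3) For two or more resources, a strongly connected balanced Laplacian $\Upsilon$ works for all costs if and only if $\mathcal L\Upsilon$ is symmetric, where $\mathcal L$ is the graph Laplacian (Theorem 2). So Theorem 1 does not extend to higher dimension.

Section II sets up the problem. Sections III and IV treat one and several resources, respectively. Section V gives examples, Section VI discusses the scope of the results, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Notation and an Inequality

We write $\mathrm j=\sqrt{-1}$, $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal V$. Further, $\mathbf 1=\mathbf 1_{\mathcal V}$, $\bar x=\mathbf 1^Tx/N$ and $\Pi=I-\mathbf 1\mathbf 1^T/N$. The symmetric part of a matrix $P$ is $P^{\rm s}$, and its Moore–Penrose inverse is $P^+$. For a signal $g$, let $\Delta_\tau g(t)=g(t+\tau)-g(t)$.

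The following consequence of Chebyshev's integral inequality is specific to scalar signals.

*Lemma 1:* Let $x,\phi$ be bounded measurable real functions on an interval $J$ of length $T$, with $(x(t)-x(t'))(\phi(t)-\phi(t'))\ge0$ for all $t,t'$ outside a null set. Then there are medians $\alpha$ of $x$ and $\sigma$ of $\phi$ such that
$$\int_J|x-\alpha|\int_J|\phi-\sigma|\le\frac12\iint_{J\times J}(x(t)-x(t'))(\phi(t)-\phi(t'))\,dt\,dt'.$$

*Proof:* Order the times by the value of $x+\phi$. This splits $J$ into sets $J^\pm$ of measure $T/2$ and gives $\alpha,\sigma$ such that $x-\alpha$ and $\phi-\sigma$ are nonnegative on $J^+$ and nonpositive on $J^-$. Let $U^\pm,V^\pm$ be the integrals of their absolute values over $J^\pm$. The right-hand side equals $T\int_J(x-\alpha)(\phi-\sigma)-(U^+-U^-)(V^+-V^-)$. By Chebyshev's inequality on each half, the first term is at least $2U^+V^++2U^-V^-$. The total is thus at least $(U^++U^-)(V^++V^-)$. ∎

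### B. Problem Statement

The agents communicate over a weighted digraph $\mathcal G$ with Laplacian $\mathcal L$. They allocate $n$ resources by solving
$$\min\sum_i f_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i,\quad x_i\in\Omega_i\subseteq\mathbb R^n.\tag{1}$$
Let $\hat f_i$ equal $f_i$ on $\Omega_i$ and $+\infty$ elsewhere.

*Assumption 1:* Each $f_i:\mathbb R^n\to\mathbb R$ is strictly convex and each $\Omega_i$ is closed and convex. There are a feasible $x^*$ and a multiplier $y^*$ with $-y^*\in\partial\hat f_i(x_i^*)$ for all $i$.

*Assumption 2:* $\mathcal G$ is strongly connected and weight-balanced.

Hence $\mathcal L\mathbf 1=\mathcal L^T\mathbf 1=0$ and $\mathcal L^{\rm s}\succ0$ on $\mathbf 1^\perp$. With $D=\mathrm{col}(d_1,\dots,d_N)$, and Kronecker products with $I_n$ omitted, consider
$$\dot x_i\in-\kappa\big(\partial\hat f_i(x_i)+y_i\big),\qquad\dot y=x-D-\Upsilon y-\mathcal Lz,\qquad\dot z=\Upsilon y.\tag{2}$$
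Here $\kappa>0$ is the step size and $\Upsilon\mathbf 1=0$. For smooth costs without local bounds, this is system (4) of [1]. Since (2) is a Lipschitz perturbation of a maximal monotone flow, it has a unique locally Lipschitz solution on $[0,\infty)$ whenever $x_i(0)\in\Omega_i$ for all $i$ [10].

*Definition 1:* The pair $(\kappa,\Upsilon)$ is *universal for $n$ resources* if, for every problem satisfying Assumption 1 and every solution of (2), $x$ tends to $x^*$ and all $y_i$ tend to one multiplier.

*Remark 1:* Conditions (7) and (30) of [1] imply $(x-x')^TP(\nabla f(x)-\nabla f(x'))\ge0$, where $P\succeq0$ has kernel $\mathrm{span}\,\mathbf 1$. Put $x-x'=\mathbf 1\otimes v+\varepsilon w$, divide by $\varepsilon$, and let $\varepsilon\to0^\pm$. It follows that $\nabla f_i(x_i'+v)-\nabla f_i(x_i')$ depends on neither $i$ nor $x_i'$. So the gradients are affine with one common linear part.

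### C. Primary Analysis

From now on, $x$ and $y$ denote the errors $x-x^*$ and $y-\mathbf 1\otimes y^*$, and $q=\mathcal Lz-(x^*-D)\in\mathbf 1^\perp$. Then
$$\dot x=-\kappa(\phi+y),\qquad\dot y=x-\Upsilon y-q,\qquad\dot q=\mathcal L\Upsilon y,\tag{3}$$
where $\phi_i\in\partial g_i(x_i)$ and $g_i(w)=\hat f_i(x_i^*+w)-\hat f_i(x_i^*)+w^Ty^*$. The function $g_i$ is positive except at $0$, and $x_i^T\phi_i\ge g_i(x_i)$.

Call $M$ a *balanced profile* if $M\mathbf 1=M^T\mathbf 1=0$ and $-M$ is Hurwitz on $\mathbf 1^\perp$. An example is $M=\mathcal L$. Let $n=1$, $\Upsilon=cM$ and $\eta=\Pi y$. Then (3) splits into
$$\dot x=-\kappa(\phi+\bar y\mathbf 1+\eta),\qquad\dot{\bar y}=\bar x,\tag{4}$$
and the filter $\dot\eta=\Pi x-cM\eta-q$, $\dot q=c\mathcal LM\eta$.

*Lemma 2:* There are $\lambda,C>0$ such that, for all large $c$, the free response of the filter decays at rate at least $\lambda$, and its impulse response $K$ from $x$ to $\eta$ satisfies
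$$\int_0^\infty e^{\lambda t}\|K(t)\|\,dt\le\frac Cc,\qquad K\mathbf 1=0,\qquad\int_0^\infty K=0.\tag{5}$$
Moreover, $c\hat K(s)=sM^+(sI+\mathcal L)^{-1}+O(1/c)$ locally uniformly on $\operatorname{Re}s>-\lambda$.

*Proof:* For $x=0$, the variable $w=q+\mathcal L\eta$ gives $\dot\eta=-cM\eta+\mathcal L\eta-w$ and $\dot w=-\mathcal Lw+\mathcal L^2\eta$. Choose $\lambda$ so that $e^{-\mathcal Lt}$ and $e^{-Mt}$ are $O(e^{-2\lambda t})$ on $\mathbf 1^\perp$. In the $L^1$ norm with weight $e^{\lambda t}$ on any finite horizon, variation of constants yields
$$\|\eta\|\le C(|\eta(0)|+\|\eta\|+\|w\|)/c,\qquad\|w\|\le C(|w(0)|+\|\eta\|).$$
For large $c$, this proves the decay and the bound. The rest follows from $\hat K(s)=s\,(s^2I+c(sI+\mathcal L)M)^{-1}\Pi$, with the inverse taken on $\mathbf 1^\perp$. ∎

We will compare (4) with motions in which the agents of a set $S$ have constant marginal costs and the others do not move. An *$S$-mode* is a solution on $\mathbb R$ of
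$$\dot x_i^\circ=-\kappa(\sigma_i+y^\circ)\ \ (i\in S),\qquad x_i^\circ=\alpha_i\ \ (i\notin S),\qquad\dot y^\circ=\bar x^\circ,\tag{6}$$
with constants $\sigma_i,\alpha_i$. Put $\omega_S=\sqrt{\kappa|S|/N}$. If $S\neq\emptyset$, then $\ddot y^\circ=-\omega_S^2(y^\circ-Y)$ for a constant $Y$, and
$$x^\circ(t)=X(t)+\operatorname{Re}(be^{\mathrm j\omega_St})\mathbf 1_S,\qquad\mathbf 1^TX\equiv0.\tag{7}$$
Here $X$ is affine, with slope $v_i=-\kappa(\sigma_i+Y)$ on $S$ and $v_i=0$ off $S$. The sinusoid $y^\circ-Y$ has amplitude $\omega_S|b|/\kappa$. If $S=\emptyset$, then $x^\circ=X$ is constant, $y^\circ$ is affine, and we set $b=0$ and $v=0$.

We call $v$ the *drift*. The *amplitude* is $A=|b|$ if $S\ne\emptyset$, and $A=|\dot y^\circ|$ if $S=\emptyset$. The part of it that the filter sees is $\beta=|b|$ if $S\neq\mathcal V$, and $\beta=0$ if $S=\mathcal V$.

All components of all modes lie in one finite-dimensional translation-invariant space $\mathcal F$, spanned by $1$, $t$ and the sinusoids of frequencies $\omega_S$.

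## III. Universal Coupling: One Resource

For each cut $\emptyset\ne S\subsetneq\mathcal V$, define
$$\gamma_S=\operatorname{Re}\Big[\mathrm j\omega_S\,\mathbf 1_S^TM^+(\mathrm j\omega_SI+\mathcal L)^{-1}\mathbf 1_S\Big].\tag{8}$$
This number measures how the network damps the oscillation of an $S$-mode.

*Theorem 1:* Let Assumption 2 hold, let $\kappa>0$, and let $M$ be a balanced profile.

1) If $\gamma_S>0$ for every cut, there is $c_0=c_0(\mathcal L,M,\kappa)$ such that $(\kappa,cM)$ is universal for one resource for all $c\ge c_0$.
2) If $\gamma_S<0$ for some cut, then for every sufficiently large $c$ there are costs $f_i(x)=h_ix^2/2$ with $h_i>0$ and $\Omega_i=\mathbb R$ for which (2) has an exponentially growing solution.

*Proof of 1):* We approximate the solution by a mode on each time window. The cut condition controls the oscillation of the mode, and a sign argument controls its drift. Together they give $\eta\in L^1$, from which convergence follows. The use of lagged differences comes from the multipliers of Zames and Falb [8]. The idea that the undamped motions of a saddle-point flow are linear appears in [9].

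The constants $C,\delta>0$, and those hidden in $\lesssim$, depend only on $\mathcal L,M,\kappa$. So does the meaning of "large $c$". The constant $C_0$ may also depend on $c$ and on the solution, but not on the window. All of them may change from line to line.

**Step 0: Window length.** For a mode, let $\eta^\circ=K*x^\circ$. By (5), this is a constant of size $\lesssim|v|/c$ plus a sinusoid of size $\lesssim\beta/c$.

For a cut $S$, put $\mu=\mathbf 1_S^T\hat K(\mathrm j\omega_S)\mathbf 1_S$ and $b_\tau=b(e^{\mathrm j\omega_S\tau}-1)$. On an interval $J$ of length $T$, the sinusoids contribute at least $\frac12|b_\tau|^2(T\operatorname{Re}\mu-|\mu|/\omega_S)$ to $\int_J\Delta_\tau x^{\circ T}\Delta_\tau\eta^\circ$. As $c\to\infty$, $c\mu$ tends to a number with real part $\gamma_S>0$. We can therefore fix $T\ge16\pi\sqrt{N/\kappa}$ such that, for large $c$, every mode satisfies
$$\int_J\int_0^T\Delta_\tau x^{\circ T}\Delta_\tau\eta^\circ\,d\tau\,dt\ge\frac{\delta\beta^2-C\beta|v|}{c}.\tag{9}$$
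For $S=\emptyset$ or $S=\mathcal V$, both sides vanish.

**Step 1: Lagged energy.** Let $u=(x/\sqrt\kappa,\sqrt N\bar y)$. By (4),
$$\tfrac12\tfrac d{dt}|\Delta_\tau u|^2=-\Delta_\tau x^T\Delta_\tau\phi-\Delta_\tau x^T\Delta_\tau\eta.\tag{10}$$
For $m\ge0$, put $t_m=mT/2$, $J_m=[t_m,t_m+T]$ and $J_m'=[t_m,t_m+2T]$. Define
$$a_m^2=\int_0^T|\Delta_\tau u(t_m)|^2d\tau,\qquad p_m=\int_{J_m'}|\eta|,\qquad\Lambda_m=a_m+p_m.$$
Let $E_m\ge0$ and $Q_m$ be the integrals of $\Delta_\tau x^T\Delta_\tau\phi$ and $\Delta_\tau x^T\Delta_\tau\eta$ over $t\in J_m$, $\tau\in[0,T]$. Then
$$a_m^2-a_{m+2}^2=2E_m+2Q_m.\tag{11}$$
Put $F_m=E_m/\Lambda_m$, with the convention $0/0=0$. We claim that, for any constant vector $u_0$,
$$\operatorname{osc}_{J_m'}u\lesssim\Lambda_m,\qquad a_{m+2}\lesssim\int_{J_m}|u-u_0|+p_m.\tag{12}$$

Indeed, (10) and monotonicity give $|\Delta_\tau u(t')|\le|\Delta_\tau u(t)|+2\sqrt\kappa\,p_m$ whenever $t\le t'$ and all times involved lie in $J_m'$. Hence $\ell(\tau)=|\Delta_\tau u(t_m)|$ satisfies
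$$|\ell(\tau+\tau')-\ell(\tau)|\le\ell(\tau')+2\sqrt\kappa\,p_m.$$
Averaging over $\tau'\in[0,T/2]$ gives $\ell(\tau)\lesssim\Lambda_m$ for $\tau\le T/2$. Iteration extends this to $\tau\le2T$, which is the first claim.

For the second claim, split each increment in $a_{m+2}$ into two increments of lag at most $T/2$. Compare each with $\Delta_\tau u(t)$ and average over $t\in[t_m,t_m+T/2]$.

In particular $|Q_m|\lesssim\Lambda_mp_m$, and so $E_m\lesssim\Lambda_m^2$.

**Step 2: One mode per window.** We drop the index $m$ where possible. Lemma 1 on $J_m$ gives constants $\alpha_i,\sigma_i$ such that $U_i=\int_{J_m}|x_i-\alpha_i|$ and $V_i=\int_{J_m}|\phi_i-\sigma_i|$ satisfy $\sum_iU_iV_i\le E$. Define
$$S=\{i:V_i\le U_i\},\qquad\rho=\sum_i\min(U_i,V_i)\lesssim\sqrt E,\qquad r=\rho+p.$$
Take the $S$-mode with these constants whose components $y^\circ$ and $x_i^\circ$, $i\in S$, agree with $\bar y$ and $x_i$ at $t_m$. The differences solve a linear system whose forcing has $L^1$ norm $\lesssim r$. By Gronwall's inequality,
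$$\sup_{J_m}|\bar y-y^\circ|+\sum_{i\in S}\sup_{J_m}|x_i-x_i^\circ|+\int_{J_m}|x-x^\circ|\lesssim r.\tag{13}$$
All norms on $\mathcal F$ modulo constants are equivalent. So (12) and (13) give
$$r+A+|v|\lesssim\Lambda,\tag{14}$$
and also $a_{m+2}\lesssim A+|v|+r$. Inserting the latter in (11) gives $\Lambda^2\lesssim(A+|v|)^2+\Lambda(F+p)$, that is,
$$\Lambda\lesssim A+|v|+F+p.\tag{15}$$

We need a sharper bound on $r$. Integrate the identity $\bar y=-\phi_i-\dot x_i/\kappa-\eta_i$ against functions $\psi\in C_c^1(J_m)$ with zero mean and $\|\psi\|_{C^1}\le1$. Integration by parts and (13) give $|\int\psi y^\circ|\lesssim U_i+V_i+r$. The supremum over $\psi$ is a norm on $\mathcal F$ modulo constants, so $A\lesssim U_i+V_i+r$ for *every* $i$.

Multiplying by $\min(U_i,V_i)$ and summing gives $A\rho\lesssim E+p\rho$. Now multiply (15) by $\rho/\Lambda\lesssim1$ to get $\rho\lesssim F+p+|v|\rho/\Lambda$. Since $\rho\lesssim\sqrt{F\Lambda}$ and $|v|\lesssim\Lambda$, we conclude that
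$$r\lesssim F+p+\sqrt{|v|F}.\tag{16}$$

**Step 3: Memory of the filter.** The difference of consecutive modes lies in $\mathcal F^N$ and has $L^1$ norm $\lesssim r_l+r_{l+1}$ on $J_l\cap J_{l+1}$. Hence, for all real $t$,
$$|x_l^\circ-x_{l+1}^\circ|(t)+|X_l-X_{l+1}|(t)\lesssim(r_l+r_{l+1})(1+|t-t_l|).\tag{17}$$
By telescoping, $\int_{J_l}|x-x_m^\circ|\lesssim(1+|m-l|)\sum r_{l'}$, where $l'$ runs from $l$ to $m$.

Extend $x$ by $x_0^\circ$ to $t<0$. There, $|x-x_m^\circ|\lesssim(1+m+|t|)\sum_{l\le m}r_l$. With this extension, $|\eta-K*x|\le C_0e^{-\lambda t/2}$ for $t\ge0$. By (5),
$$\int_{J_m'}|K*(x-x_m^\circ)|\lesssim\frac1c\int_{-\infty}^{t_m+2T}e^{-\lambda(t_m-t)}|x-x_m^\circ|\,dt.$$
Put $\theta=e^{-\lambda T/4}$ and $e_m=\int_{J_m'}\big(|\eta-\eta_m^\circ|+|x-x_m^\circ|/c\big)$. These estimates give
$$e_m\lesssim\frac1c\sum_{l\le m+2}\theta^{m-l}r_l+C_0\theta^m,\qquad p_m\lesssim\frac{\beta_m+|v_m|}c+e_m.\tag{18}$$

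**Step 4: Decay of the oscillation.** Put $\varepsilon=|v|/c+e$. Comparing $Q$ with (9), and using (12) and (14), gives $Q\ge\delta\beta^2/c-C\Lambda\varepsilon$. Also, (14) and (18) give $\Lambda\lesssim a_m+\varepsilon$ for large $c$.

With $G=E+\delta\beta^2/c\lesssim\Lambda^2$, identity (11) now yields $a_{m+2}^2\le(a_m+C\varepsilon)^2-2G$. Therefore
$$a_{m+2}\le a_m+C\varepsilon-\frac G{\Lambda+C\varepsilon}\le a_m+C'\varepsilon-\frac G\Lambda.$$
If $\beta>0$, then $A=\beta$. Multiplying (15) by $\beta/\Lambda$ thus gives $\beta\lesssim\beta^2/\Lambda+|v|+F+p$. For large $c$, we obtain
$$a_{m+2}+\tfrac12F_m+\frac\delta c\beta_m\le a_m+\frac Cc(|v_m|+r_m)+Ce_m.\tag{19}$$

**Step 5: Control of the drift.** Let $W_m=|X_m(t_m+T/4)|_1$. We claim that
$$W_{m+1}+\delta|v_m|\le W_m+C(r_m+r_{m+1}).\tag{20}$$
If $S=\emptyset$, then $v=0$ and (17) suffices. Otherwise, let $I=[t_m+T/4,t_m+3T/4]$ and $\nu=-\kappa Y$. Let $R=C_1r$ for a large constant $C_1$. We first show that, for $t\in I$,
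$$X_i(t)>R\ \Rightarrow\ v_i\le\nu+R,\qquad X_i(t)<-R\ \Rightarrow\ v_i\ge\nu-R.\tag{21}$$
By symmetry, it is enough to prove the first implication.

*Case $i\in S$.* On one of the intervals $[t-T/4,t]$ and $[t,t+T/4]$ we have $X_i>R$. That interval contains a half period on which the sinusoid in (7) is nonnegative. There $x_i>0$ by (13), so $\phi_i\ge0$. Since $V_i\le r$, we get $\sigma_i\ge-Cr$, and hence $v_i\le\nu+Cr$.

*Case $i\notin S$.* Here $v_i=0$, $\alpha_i>R$ and $U_i\le r$. Take a half period $H\subset J_m$ on which $y^\circ\ge Y$. Choose $t',t''$ in its first and last thirds with $|x_i-\alpha_i|\lesssim r$ at both times. Almost everywhere on $H$,
$$\tfrac d{dt}\max(x_i,0)\le\nu\,1_{\{x_i>0\}}+\kappa(|\bar y-y^\circ|+|\eta_i|).$$
By Markov's inequality, the subset of $H$ where $x_i\le0$ has measure at most $1/C_1\le|H|/6$. Integrating over $[t',t'']$ gives $\nu\ge-Cr$.

In both cases $C$ does not depend on $C_1$, so (21) follows.

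Now let $\mathcal P=\{i:X_i>R\}$ and $\mathcal N=\{i:X_i<-R\}$, and define
$$\tilde W(t)=\sum_i\max(|X_i|-R,0),\qquad\chi(t)=R+\sum_i|v_i|\,1_{\{|X_i|\le NR\}}.$$
Since $X$ is affine, $\int_I\chi\lesssim R$. We show that $\dot{\tilde W}\le-|v|_1/N+C\chi$ almost everywhere on $I$.

This is clear if all $|X_i|\le NR$. Otherwise, both $\mathcal P$ and $\mathcal N$ are nonempty, because $\mathbf 1^TX=0$. By symmetry assume $\nu\ge0$, and put $v_{\mathcal N}=\sum_{i\in\mathcal N}v_i$. By (21), both $\nu$ and $\sum_{\mathcal N}\max(v_i,0)$ are at most $v_{\mathcal N}+NR$, while $v_i\le\nu+R$ on $\mathcal P$. Since $\mathbf 1^Tv=0$,
$$\tfrac12|v|_1=\sum_i\max(v_i,0)\le Nv_{\mathcal N}+C\chi,\qquad\dot{\tilde W}\le-2v_{\mathcal N}+\chi.$$
This proves the differential inequality. Integrate it over $I$, and use $0\le|X|_1-\tilde W\le NR$ and (17), to obtain (20).

**Step 6: Summation.** Let bold letters denote sums over $0\le m\le k$, with $\mathbf v=\sum|v_m|$. Put $Z=r_{k+1}+r_{k+2}+C_0$. From (18), (20) and (16),
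$$\mathbf e\lesssim\frac{\mathbf r+Z}c,\qquad\mathbf p\lesssim\frac{\boldsymbol\beta+\mathbf v+\mathbf r+Z}c,\qquad\mathbf v\lesssim\mathbf r+Z,\qquad\mathbf r\lesssim\mathbf F+\mathbf p+\sqrt{\mathbf v\mathbf F}.$$
For large $c$, Young's inequality gives $\mathbf v+\mathbf r\lesssim\mathbf F+\boldsymbol\beta/c+Z$. Insert this in the sum of (19). The terms $C\mathbf F/c$ and $C\boldsymbol\beta/c^2$ are absorbed on the left, which leaves
$$a_{k+2}+\mathbf F+\boldsymbol\beta/c\lesssim Z/c.\tag{22}$$

To bound $Z$, let $\Lambda_m^*=\max_{l\le m}\Lambda_l$. By (12), $|x(t)-x(t_m)|\lesssim(1+|t-t_m|)(\Lambda_m^*+C_0)$ for $t\le t_m+2T$. Since $\int K=0$, it follows that $p_m\lesssim\Lambda_m^*/c+C_0$. Together with (14) and (22), this gives
$$\Lambda_{k+2}\lesssim\Lambda_{k+2}^*/c+C_0\qquad\text{for all }k.$$
For large $c$, the sequence $\Lambda_m$ is therefore bounded. Then $Z$, $\mathbf F$, $\boldsymbol\beta$ and $\mathbf p\le\mathbf r$ are bounded uniformly in $k$. Thus $\eta\in L^1$.

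**Step 7: Convergence.** We have $\frac12\frac d{dt}|u|^2=-x^T\phi-x^T\eta$ with $x^T\phi\ge0$. So $u$ is bounded, $|u|$ converges, and $x^T\phi\in L^1$. By (10),
$$|\Delta_\tau u(t)|\le|\Delta_\tau u(0)|+\sqrt\kappa\,\|\Delta_\tau\eta\|_{L^1},$$
so $u$ is uniformly continuous. Barbalat's lemma applied to $\sum_ig_i(x_i)\le x^T\phi$ gives $x\to0$. Then $\eta\to0$, and $\bar y$ has a limit $y_\infty$.

By (4), $\int_t^{t+1}\phi_i\to-y_\infty$. Integrating $g_i(w)\ge\phi_iw-\phi_ix_i$ over $[t,t+1]$ gives $g_i(w)\ge-y_\infty w$ for all $w$. Hence $y^*+y_\infty$ is a multiplier. ∎

*Proof of 2):* Let $H=\operatorname{diag}(h_i)$ and $\Psi(s)=sI/\kappa+\mathbf 1\mathbf 1^T/(Ns)+\hat K(s)$. A zero of $\det(H+\Psi(s))$ with $\operatorname{Re}s>0$ gives a growing solution.

Let $\Psi_S$ be the principal submatrix on $S$. Near $s=\mathrm j\omega_S$, it has the simple eigenvalue
$$\frac s\kappa+\frac{|S|}{Ns}+\frac{\mathbf 1_S^T\hat K(s)\mathbf 1_S}{|S|}+O(c^{-2}).$$
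The sum of the first two terms vanishes at $\mathrm j\omega_S$, with derivative $2/\kappa$. So $\det\Psi_S$ has a zero with real part $-\kappa\gamma_S/(2|S|c)+O(c^{-2})$, which is positive for large $c$.

Fix such a $c$. Take $h_i=\varepsilon$ on $S$ and $h_i=1/\varepsilon$ off $S$. As $\varepsilon\to0$, $\varepsilon^{N-|S|}\det(H+\Psi)\to\det\Psi_S$ locally uniformly. Hurwitz's theorem completes the proof. ∎

*Corollary 1:* Let Assumption 2 hold. If $M$ is the Laplacian of a strongly connected weight-balanced digraph, then all $\gamma_S$ are positive for large $\kappa$. If $M=\mathcal L$ and $d_{\max}=\max_i\mathcal L_{ii}$, then $\gamma_S>0$ whenever $\omega_S>2d_{\max}$, so $\kappa>4Nd_{\max}^2$ suffices.

*Proof:* As $\kappa\to\infty$, $\gamma_S\to\mathbf 1_S^TM^+\mathbf 1_S>0$. For $M=\mathcal L$ and $\xi=\Pi\mathbf 1_S$,
$$\gamma_S=\xi^T\mathcal L^+\xi-\operatorname{Re}\,\xi^T(\mathrm j\omega_SI+\mathcal L)^{-1}\xi.\tag{23}$$
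Write $\mathcal L=d_{\max}(I-P)$. The matrix $P$ is doubly stochastic, so $\|P\|\le1$.

For $w=\mathcal L^+\xi$ we have $|\xi-d_{\max}w|\le d_{\max}|w|$. Hence the first term of (23) is at least $|\xi|^2/(2d_{\max})$. For $w=(\mathrm j\omega_SI+\mathcal L)^{-1}\xi$ we have $|\xi-d_{\max}w|\ge(\omega_S-d_{\max})|w|>d_{\max}|w|$. Hence the subtracted term is less than $|\xi|^2/(2d_{\max})$. ∎

## IV. Universal Coupling: Several Resources

With one resource, the undamped frequencies $\omega_S$ stay away from zero. With two resources, agents that move along nearly parallel directions can oscillate arbitrarily slowly. This geometry is the familiar slow case of splitting methods [11]. Here it leads to instability.

*Theorem 2:* Let Assumption 2 hold, and let $n\ge2$, $\kappa>0$ and $\Upsilon\mathbf 1=0$.

1) Suppose $\operatorname{tr}(\mathcal L\Upsilon)\ge0$, as is the case for every Laplacian $\Upsilon$ with nonnegative weights. If $(\kappa,\Upsilon)$ is universal for $n$ resources, then $\mathcal L\Upsilon$ is symmetric.
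2) If $\Upsilon$ is the Laplacian of a strongly connected weight-balanced digraph and $\mathcal L\Upsilon$ is symmetric, then $(\kappa,\Upsilon)$ is universal for $n$ resources.

*Proof of 1):* It suffices to treat $n=2$ with unconstrained quadratic costs, since decoupled resources can be appended. Let $\Theta=\mathcal L\Upsilon$. If $w^T\Theta=0$ for some nonzero $w\in\mathbf 1^\perp$, then $w^Tq$ is conserved. A nonzero value of it is incompatible with $(x,y)\to0$ in (3). So assume that $\Theta$ is invertible on $\mathbf 1^\perp$ and not symmetric. Put $\Gamma=\Theta^++\Pi/\kappa$.

Given $s$ with $\operatorname{Re}s>0$ and a complex vector $y$, set $x=(sI+\Upsilon+\Theta/s)y$ and $\phi=-y-sx/\kappa$. If $\phi_i=H_ix_i$ for real matrices $H_i\succ0$, then (3) with Hessians $H_i$ has a solution growing like $e^{st}$.

For the two resources, we use the following vectors, where $\xi\in\mathbf 1^\perp$ and $s$ is small:
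$$\begin{aligned}y^{(1)}&=s(\Theta^+\xi+\zeta\mathbf 1),&x^{(1)}&=\xi+O(s),&\phi^{(1)}&=-s(\Gamma\xi+\zeta\mathbf 1)+O(s^2),\\y^{(2)}&=\bar w\mathbf 1+s^2\Theta^+w,&x^{(2)}&=sw+O(s^2),&\phi^{(2)}&=-\bar w\mathbf 1+O(s^2).\end{aligned}$$
Note that every real vector with positive sum can be written as $\bar bb$ with $\bar b>0$.

*Case 1: $a^T\Gamma a<0$ for some real $a\in\mathbf 1^\perp$.* Take $s>0$, $\xi=a$ and $\zeta=0$. Choose a real $w$ with $\bar ww_i=-a_i(\Gamma a)_i-\varepsilon$ for a small $\varepsilon>0$. Then $x_i^T\phi_i=s\varepsilon+O(s^2)>0$ for small $s$, and we can take
$$H_i=\frac{\phi_i\phi_i^T}{x_i^T\phi_i}+I-\frac{x_ix_i^T}{|x_i|^2}.$$

*Case 2: $\Gamma^{\rm s}\succeq0$.* Here $\Gamma^{\rm s}\ne0$, for otherwise $\Theta^{\rm s}=-\Theta^T\Theta/\kappa$ would have negative trace.

Pick $v=\mathbf 1_{\{k\}}-\mathbf 1_{\{l\}}$ with $\Gamma v\ne\Gamma^Tv$. If $v^T\Gamma v>0$, these two vectors are not proportional. If $v^T\Gamma v=0$, they are opposite and nonzero. Either way, some $a'\in\mathbf 1^\perp$ satisfies $v^T\Gamma a'>0>a'^T\Gamma v$.

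Choose $\zeta'$ so that $m'=\Gamma a'+\zeta'\mathbf 1$ has no zero entry and $m_k'>0>m_l'$. Then choose $a\in\mathbf 1^\perp$ near $v$ such that, with $m=\Gamma a$,
$$a_im_i'>0\ \text{ for all }i,\qquad a'^Tm<0,\qquad a^Tm>0.$$
After scaling $(a',\zeta')$ down, we also have $\sum_i(a_i'm_i+a_i'^2m_i'/a_i)<0$. Hence there are real vectors $b$ and $b'\in\mathbf 1^\perp$ with $\bar b>0$ and
$$\bar bb_i=a_im_i+a_i'm_i',\qquad\bar bb_i'>a_i'm_i+a_i'^2m_i'/a_i.\tag{24}$$

Take $s=\mathrm j\omega+\omega^2$, $\xi=a+\mathrm ja'$, $\zeta=\mathrm j\zeta'$ and $w=b'-\mathrm jb$. The real $2\times2$ matrices $X_i=[\operatorname{Re}x_i,\operatorname{Im}x_i]$ and $\Phi_i=[\operatorname{Re}\phi_i,\operatorname{Im}\phi_i]$ satisfy
$$\frac1\omega X_i^T\Phi_i=\begin{pmatrix}a_im_i'&\bar bb_i-a_im_i\\a_i'm_i'&\bar bb_i'-a_i'm_i\end{pmatrix}+O(\omega),$$
and the left side is polynomial in $(\omega,b)$. By (24), it is symmetric and positive definite at $\omega=0$.

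The $N$ symmetry equations have Jacobian $\bar bI+b\mathbf 1^T/N$ with respect to $b$, whose eigenvalues are $\bar b$ and $2\bar b$. By the implicit function theorem, $b$ can be adjusted so that every $X_i^T\Phi_i$ is symmetric and positive definite for small $\omega>0$. Then $H_i=X_i^{-T}(X_i^T\Phi_i)X_i^{-1}\succ0$ satisfies $H_ix_i=\phi_i$. ∎

*Proof of 2):* This is the standard passivity argument. If $\Theta w=\mu w$ with $0\ne w\in\mathbf 1^\perp$, then $w^T\Upsilon w=\mu\,w^T\mathcal L^+w$, so $\mu>0$. Thus $V=|x|^2/\kappa+|y|^2+q^T\Theta^+q$ is positive definite, and
$$\tfrac12\dot V=-x^T\phi-y^T\Upsilon y\le0.$$
The same computation for lagged differences shows that the solution is uniformly continuous. Barbalat's lemma gives $x\to0$ and $\Pi y\to0$, and then $q\to0$. As in Step 7, any limit point of $\bar y$ corresponds to a multiplier. Centering $V$ at that multiplier proves convergence. ∎

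*Corollary 2:* Let Assumption 2 hold, and let $n\ge2$ and $\kappa>0$.

1) If $\mathcal L\ne\mathcal L^T$, no choice of positive node gains, $\Upsilon=\mathcal A\mathcal L$ with $\mathcal A$ diagonal, is universal.
2) If $\mathcal G$ has a one-way edge $l\to i$ with no two-step path from $l$ to $i$, no choice of positive gains on the edges of $\mathcal G$ is universal.

*Proof:* 1) If $\mathcal{LAL}$ is symmetric, so is $P^2$, where $P=\mathcal A^{1/2}\mathcal L\mathcal A^{1/2}$. Then $P^{\rm s}$ anticommutes with $P-P^T$. Since $P^{\rm s}\succeq0$ has a one-dimensional kernel, diagonalizing it gives $P=P^T$. 2) Direct multiplication gives $(\mathcal L\Upsilon)_{il}<0\le(\mathcal L\Upsilon)_{li}$. ∎

## V. Examples

Both examples use the directed $N$-cycle with unit weights, so $M=\mathcal L=I-P$ with $P$ the cyclic shift. Each nonzero eigenvalue of $\mathcal L$ has a reciprocal with real part $1/2$. With $\zeta=1/(1+\mathrm j\omega_S)$, formula (23) becomes
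$$\gamma_S=\frac{|S|(N-|S|)}{2N}-\operatorname{Re}\sum_{l\ge0}\zeta^{l+1}\,\mathbf 1_S^TP^l\mathbf 1_S.\tag{25}$$
Write $\varrho=|\zeta|$, so that $\operatorname{Re}\zeta=\varrho^2$.

*Example 1:* For all sufficiently large $N$, statement 2) of Theorem 1 applies when $0<\kappa\le N+2$, and statement 1) applies when $\kappa\ge N+3$.

For a single node, the series in (25) equals $\zeta/(1-\zeta^N)$. The point $1/(1-\zeta^N)$ lies on the circle with center $1/(1-\varrho^{2N})$ and radius $\varrho^N/(1-\varrho^{2N})$. With $\varrho=e^{-t}$, the real part of the series is therefore at least
$$\frac{\varrho^2-\varrho^{N+1}}{1-\varrho^{2N}}=e^{(N-3)t/2}\,\frac{\sinh((N-1)t/2)}{\sinh Nt}.$$
This function is log-concave in $t$ and tends to $(N-1)/(2N)$ as $t\to0$. At $\kappa=N+2$ it equals $N/(2N+2)-O(2^{-N/2})$, which is larger. Hence $\gamma_S<0$ for all $\kappa\le N+2$.

Now let $\kappa\ge N+3$ and $k=|S|$.

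- For $k=1$, the real part of the series is at most $N/(2N+3)+O(2^{-N/2})$, which is less than $(N-1)/(2N)$.
- For $k\in\{2,3\}$, we have $\varrho^2\le1/(k+1)$ and $\operatorname{Re}\zeta^2\le0$. Each pair of nodes contributes at most $\varrho^3$, up to exponentially small terms. So $\gamma_S\ge\frac k2-\frac k{k+1}-\binom k2(k+1)^{-3/2}-O(1/N)>0$.
- For $k\ge4$, we have $\omega_S>2$, and Corollary 1 applies.

In particular, on a long cycle the customary unit step size fails for some quadratic costs at every sufficiently large gain.

*Example 2:* For $N=4$, write $\omega^2=\kappa|S|/4$. The cut values are as follows.

| Cut $S$ | $\gamma_S$ |
|---|---|
| One or three nodes | $\dfrac{\omega^2(3\omega^4+4\omega^2-12)}{8(\omega^4+4)(\omega^2+4)}$ |
| Two adjacent nodes | $\dfrac{\omega^2(\omega^2-2)}{2(\omega^4+4)}$ |
| Two opposite nodes | $\dfrac{\omega^2}{2(\omega^2+4)}$ |

The critical step size is $\kappa^*=8(\sqrt{10}-1)/3\approx5.77$. For one resource, all sufficiently large gains are universal if $\kappa>\kappa^*$, and they are not if $\kappa<\kappa^*$. For two resources, Corollary 2 rules out every step size and all positive edge gains.

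## VI. Discussions

[**On the role of dimension**] Suppose $\mathcal L\ne\mathcal L^T$ and $\kappa>4Nd_{\max}^2$. For large $c$, the same pair $(\kappa,c\mathcal L)$ is universal for one resource and not for two. No argument that is insensitive to $n$, such as a quadratic Lyapunov estimate using only monotonicity, can therefore prove Theorem 1. Our proof uses the order of the real line in Lemma 1 and in Step 5. Related questions about the exactness of multiplier tests for Lur'e systems are studied in [12], [13].

[**On what remains open**] Theorem 1 does not decide the case $\min_S\gamma_S=0$, and it does not cover unbalanced profiles or moderate gains. The threshold $c_0$ is independent of the costs, but it depends on the graph and has not been made explicit. All results concern constant couplings, so they make no claim about the convergence of the two adaptive laws in [1].

## VII. Conclusions

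We have studied when the uncertain saddle-point dynamics admit a constant coupling that is independent of the costs. For one resource and high-gain balanced couplings, finitely many cut values decide the question, unless their minimum is zero. When they are positive, neither strong convexity nor smoothness is needed, and local bounds are allowed. For several resources and Laplacian couplings, symmetry of $\mathcal L\Upsilon$ is necessary, and it is sufficient when the coupling is balanced and strongly connected.
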